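\documentclass{amsart}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools,stmaryrd}
\usepackage{tikz}
\usepackage{hyperref}

\numberwithin{equation}{section}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\iv}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\Ot}{\widetilde{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\calclayout

\title[Recovering orthogonal tensors when every entry is corrupted]{Recovering orthogonal tensors when locally correlated noise corrupts every entry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the recovery of an orthogonally decomposable $n\times n\times n$ tensor of rank $r$ from its expectation under arbitrarily strong perturbations of its factors, with unknown covariances of bandwidth $b$. This has been treated as a completion problem in which the corrupted entries are discarded, and recovery is then impossible for $b\geq n/3$. We determine what is gained by keeping them. For generic factors and covariances, the tensor is determined up to rank $\max(n-b,3(n-2b))$ and no further, within an additive $O(\sqrt r)$. In particular, recovery is possible for $b\geq n/2$, where no entry is free of noise. We give a polynomial-time algorithm up to rank about $(n-b)/2$ for generic factors, and up to rank $(1-o(1))(n-b)$ for random factors. It also finds the means of a Gaussian mixture with distinct, widely banded covariances from moments of order at most three.
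\end{abstract}

\maketitle

\section{Introduction}
This article concerns the recovery of a tensor
\begin{equation}\label{eq:intro}
T=\sum_{k=1}^r a_k\otimes b_k\otimes c_k\in\R^{n\times n\times n}
\end{equation}
whose factors have been perturbed by symmetrically distributed noise. Only the expectation $S$ of the perturbed tensor is observed. The noise can have any magnitude, but it is locally correlated: coordinates more than $b$ positions apart are uncorrelated.

Mickelin and Karaman \cite{MK} introduced this problem for orthogonally decomposable $T$. The tensors $S$ and $T$ agree at the entries whose three indices are pairwise more than $b$ apart, and they complete $T$ from these entries when $n\geq 8(4b+2)$ and $r\geq 3(4b+2)$. In their experiments, about $40\%$ of the entries can be corrupted. Uncorrupted entries are also the input of the methods for three-view mixtures \cite{AMR,AHK}, for mixtures of product distributions \cite{GNY,ZK}, and for deterministic tensor completion \cite{SDL}. Stronger decomposition algorithms \cite{HSSS,MSS,KMW,Sivan} raise the rank that can be extracted from such entries. However, no method that discards the remaining entries can recover $T$ when $n\leq 3b+2$, even at rank one, because an entire slice is then lost. Corrupted entries of third moments have been used when the covariances are spherical \cite{HK}, or the same for all components \cite{CR}. For Gaussian mixtures with unrestricted covariances, third moments are insufficient \cite{ARS}, and the algorithm of \cite{GHK} uses sixth moments and $r=O(\sqrt n)$.

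Our goal is to find out how much the discarded entries reveal about $T$. We show that they move the largest admissible bandwidth from about $n/3$ to
\begin{equation}\label{eq:bstar}
b=\max\Big(n-r,\ \frac n2-\frac r6\Big)+O(\sqrt r),
\end{equation}
and that no method can go further. At low rank, it is therefore enough that a few coordinates at one end are uncorrelated with a few at the other end. Two observations drive the result. First, the corruption is built from the same vectors as $T$, so generic noise reveals the spaces that they span. Second, once these spaces are known, each of their coordinate functionals can be evaluated from either end of the index range. A signed sum of eight such evaluations cancels the noise exactly.

Section~\ref{sec:notation} fixes notation and section~\ref{sec:statement} states the results. Section~\ref{sec:alg} describes the algorithm, and section~\ref{sec:examples} treats degenerate noise and Gaussian mixtures. The longer proofs are in the appendices.

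\section{Notation}\label{sec:notation}
We write $\iv ij=\{i,\ldots,j\}$. Throughout, $1\leq r\leq n$ and $0\leq b<n$ are known, and
\begin{equation}
p:=\lceil\sqrt r\,\rceil,\qquad m:=n-b-r.
\end{equation}
Two indices are \emph{separated} if they differ by more than $b$. Two index sets are separated if each index of one is separated from each index of the other. A matrix is \emph{banded} if it vanishes at all separated pairs.

For a matrix $M$, its column space is $\col(M)$, and $M_I$ consists of its rows with indices in $I$. We identify $\R^I$ with the vectors in $\R^n$ supported in $I$. The Khatri--Rao product $F\odot F'$ has columns $f_k\otimes f'_k$. The Euclidean norm of a vector, matrix or tensor is $\|\cdot\|$, and the spectral norm is $\|\cdot\|_2$. A tensor $S$ is also viewed as the trilinear form $S(x,y,z)=\langle S,x\otimes y\otimes z\rangle$.

The matrices $A,B,C\in\R^{n\times r}$ have columns $a_k,b_k,c_k$, and column spaces $\mathcal A,\mathcal B,\mathcal C$.

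\section{Problem statement}\label{sec:statement}
\subsection{Motivation}
Following \cite{MK}, let each triple $(n_{1k},n_{2k},n_{3k})$ of noise vectors be symmetrically distributed about the origin, with finite third moments and banded covariances $Q_{ijk}=\mathbb E[n_{ik}n_{jk}^T]$. Then
\begin{equation}\label{eq:S}
S:=\mathbb E\sum_{k=1}^r(a_k+n_{1k})\otimes(b_k+n_{2k})\otimes(c_k+n_{3k})=T+E,
\end{equation}
where
\begin{equation}\label{eq:E}
E(x,y,z)=\sum_{k=1}^r\Big((x^TQ_{12k}y)\langle c_k,z\rangle+(x^TQ_{13k}z)\langle b_k,y\rangle+(y^TQ_{23k}z)\langle a_k,x\rangle\Big).
\end{equation}
Let $Q$ denote the list of the $3r$ matrices in \eqref{eq:E}. Every list of banded matrices occurs, for instance for Gaussian noise in which each $Q_{jjk}$ is a large multiple of the identity.

An entry of $E$ vanishes when its indices are pairwise separated. For $n\leq 3b+2$ there is no such entry in slice $b+1$, and for $n\leq 2b+2$ there is none at all. In \cite{MK}, only this sparsity pattern is retained. We retain all of \eqref{eq:E}.

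\subsection{Problem statement}
We work under the orthogonality assumption of \cite{MK}.
\begin{assumption}\label{ass:ON}
The matrices $A$ and $B$ have orthonormal columns.
\end{assumption}

In the \emph{random model}, $A$ and $B$ are uniformly distributed subject to assumption~\ref{ass:ON}, $C$ has independent standard normal entries, and $Q$ has an arbitrary density on the space of lists of banded matrices. The four are independent. A property is \emph{generic} if it holds almost surely in every such model.

A \emph{representation} of $S$ is any choice of real $n\times r$ matrices $A',B',C'$ and banded matrices $Q'$ that produces $S$ through \eqref{eq:intro}, \eqref{eq:S} and \eqref{eq:E}. It need not be orthogonal or generic. We say that $S$ \emph{determines} $T$ if all representations give the same tensor $T$. Our first result locates the threshold for this property.

\begin{theorem}\label{thm:main}
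The following hold for generic $A,B,C,Q$.
\begin{enumerate}
\item $S$ determines $T$ if at least one of the following inequalities is satisfied:
\begin{align}
r+4p&\leq n-b,\label{eq:first}\\
r+36p&\leq 3(n-2b).\label{eq:second}
\end{align}
\item $S$ does not determine $T$ if
\begin{equation}\label{eq:converse}
r\geq\max\big(n-b,\ 3(n-2b)-5\big),
\end{equation}
or if $n\leq 2b+2$ and $r+\sqrt r>n-b$. In both cases, and for every $Q$, infinitely many tensors satisfying assumption~\ref{ass:ON} are consistent with $S$.
\end{enumerate}
\end{theorem}

Solving for $b$ gives \eqref{eq:bstar}, which is shown in figure~\ref{fig:phase}. When every entry is corrupted, the theorem also gives the order of the second term: the critical value of $n-b-r$ lies between $\sqrt r$ and $4\lceil\sqrt r\,\rceil$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=7cm,y=3.4cm]
\fill[gray!15] (0,0)--(0,1)--(0.3333,1)--(0.3333,0)--cycle;
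\fill[gray!50] (0.3333,0)--(0.3333,1)--(0.4,0.6)--(1,0)--cycle;
\draw[thick] (0,1)--(0.3333,1)--(0.4,0.6)--(1,0);
\draw[dashed] (0.5,0)--(0.5,1);
\draw[->] (0,0)--(1.07,0) node[right] {$b/n$};
\draw[->] (0,0)--(0,1.12) node[above] {$r/n$};
\node[below] at (0.3333,0) {$\frac13$};
\node[below] at (0.4,0) {$\frac25$};
\node[below] at (0.5,0) {$\frac12$};
\node[below] at (1,0) {$1$};
\node[left] at (0,0.6) {$\frac35$};
\node[left] at (0,1) {$1$};
\end{tikzpicture}
\caption{The region where $S$ determines $T$, for large $n$. In the dark part, recovery from the uncorrupted entries is impossible. To the right of the dashed line there are no such entries.}
\label{fig:phase}
\end{figure}

Our second result concerns computation. We use exact real arithmetic, and count a singular value decomposition as an operation of polynomial cost.

\begin{theorem}\label{thm:alg}
The tensor $T$ can be computed from $S$ in the following cases.
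\begin{enumerate}
\item If $r+\max(r,2p)\leq n-b$, a deterministic polynomial-time algorithm returns $T$ exactly, for generic $A,B,C,Q$.
\item If $r+r^{0.96}\leq n-b$, a randomized algorithm returns $\widehat T$ with $\|\widehat T-T\|\leq\varepsilon$ at cost $n^{O(1)}\log\log(1/\varepsilon)$, for any $0<\varepsilon<1/10$. In the random model, it succeeds with probability $1-o(1)$ as $r\to\infty$, uniformly in $n$, $b$ and the density of $Q$.
\end{enumerate}
\end{theorem}

For $b\geq 2n/5$, the second part attains the threshold of theorem~\ref{thm:main} to leading order. When \eqref{eq:second} holds and $r>n-b$, we prove uniqueness only. Table~\ref{tab} lists some values of the bounds.

\begin{table}[ht]
\centering
\caption{Bandwidths for $n=1000$. Completion requires $b\leq 332$, and all entries are corrupted for $b\geq 499$.}
\label{tab}
\begin{tabular}{l|ccc}
\hline\hline
$r$ & 25 & 100 & 225\\
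\hline
Largest $b$ in theorem~\ref{thm:alg}(1) & 950 & 800 & 550\\
Largest $b$ in theorem~\ref{thm:main}(1) & 955 & 860 & 715\\
Smallest $b$ in theorem~\ref{thm:main}(2) & 971 & 891 & 761
\end{tabular}
\end{table}

The proofs of theorems~\ref{thm:main} and~\ref{thm:alg}(1) apply unchanged to generic $A$ and $B$ without assumption~\ref{ass:ON}. Orthogonality therefore does not move the threshold \eqref{eq:bstar}. Genericity of $Q$, on the other hand, cannot be dropped, as section~\ref{sec:degenerate} shows.

\section{Algorithm}\label{sec:alg}
\subsection{Overview}
In this section we prove theorem~\ref{thm:alg}, and theorem~\ref{thm:main}(1) under \eqref{eq:first}. The rest of theorem~\ref{thm:main} is proved in appendices~\ref{app:second} and~\ref{app:converse}. The algorithm has five steps:
\begin{enumerate}
\item From the corners of $S$, find the restrictions of $\mathcal A,\mathcal B,\mathcal C$ to the first $r+p$ coordinates.
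\item Use the noise to extend these restrictions to all coordinates.
\item Write $T$ in suitable bases of $\mathcal A,\mathcal B,\mathcal C$ as an $r\times r\times r$ core tensor $G$. Compute the entries of $G$ near its diagonal (equation~\eqref{eq:cancel}). If $m\geq r$, this gives all of $G$, and we stop.
\item Decompose one corner of $G$.
\item Extend this decomposition along the diagonal, one row at a time.
\end{enumerate}

We first collect the consequences of genericity. We will use a theorem of Chiantini and Ottaviani \cite[Theorem~1.1]{CO}: a general complex $q\times q\times q$ tensor of rank $r\leq q^2/16$ has a unique decomposition into $r$ terms of rank one.

\begin{lemma}\label{lem:generic}
Let $F_1,F_2,F_3$ be matrices with $n$ columns that depend measurably on $\mathcal A,\mathcal B,\mathcal C$ only, and such that $F_1A,F_2B,F_3C$ generically have full rank. The following hold generically.
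\begin{enumerate}
\item Every square submatrix of $A$, $B$ or $C$ is invertible.
\item If the $F_i$ have $p$ rows, the Khatri--Rao product of any two of $F_1A,F_2B,F_3C$ has rank $r$.
\item If the $F_i$ have $4p$ rows, then $\sum_kF_1a_k\otimes F_2b_k\otimes F_3c_k$ has only one expression, up to order, as a sum of $r$ tensors of rank at most one.
\item Let $\abs I\geq r+p$, and let $X,Y\subseteq\R^I$ be the left kernels of two of $A_I,B_I,C_I$. The bilinear forms $(x,y)\mapsto x(i)y(i)$ on $X\times Y$, for $i\in I$, span a space of dimension at least $r$.
\end{enumerate}
\end{lemma}
\begin{proof}
The spaces $\mathcal A,\mathcal B,\mathcal C$ are independent and uniformly distributed, so all $r\times r$ minors of $A,B,C$ are non-zero. Conditionally on these spaces, $A,B,C$ are independent, and their laws are invariant under right multiplication by orthogonal matrices. The row spaces of $F_1A,F_2B,F_3C$ are therefore independent and uniformly distributed. Taking the $F_i$ to select rows gives the first statement.

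The second and third statements depend only on these row spaces, so it suffices to check them for generic unconstrained matrices. For generic $q\times N$ matrices, $F\odot F'$ has rank $\min(q^2,N)$, since its columns can be chosen among the vectors $e_i\otimes e_j$. This proves the second statement. The third follows from \cite{CO}, since real matrices are Zariski dense among complex ones.

Finally, $X$ and $Y$ are independent and uniformly distributed subspaces of $\R^I$ of dimension $\abs I-r\geq p$. Take two matrices whose rows are bases of $X$ and $Y$. The forms in question are the columns of their Khatri--Rao product, which has rank at least $\min(p^2,\abs I)\geq r$.
\end{proof}

\subsection{Details of algorithm}
\subsubsection{Step 1: recover the column spaces on the first coordinates}
Let $I=\iv1{r+p}$ and $J=\iv{n-p+1}n$. These sets are separated when $m\geq 2p$.

\begin{lemma}\label{lem:corner}
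Let $m\geq 2p$. Generically, the vectors $(S(i,j,l))_{i\in I}$, for $j,l\in J$, span $\col(A_I)$, and every representation has $\col(A'_I)=\col(A_I)$. The analogous statements hold in the other two modes.
\end{lemma}
\begin{proof}
For $i\in I$ and $j,l\in J$, two of the three noise terms vanish, and
\begin{equation}
S(i,j,l)=\sum_{k=1}^ra_k(i)\big(b_k(j)c_k(l)+Q_{23k}(j,l)\big).
\end{equation}
The $r$ matrices in parentheses are linearly independent for $Q=0$, by lemma~\ref{lem:generic}(2), and hence also for generic $Q$. The vectors therefore span the $r$-dimensional space $\col(A_I)$. The same formula for another representation places them in $\col(A'_I)$, which has dimension at most $r$.
\end{proof}

\subsubsection{Step 2: use the noise to extend the column spaces}
We now contract $S$ with vectors that annihilate the signal. Hsu and Kakade \cite{HK} use a contraction of this kind to obtain one linear combination of the means of a spherical mixture. Here the covariances differ enough to give the entire span.

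\begin{lemma}\label{lem:extend}
Let $I$ be any index set with $\abs I\geq r+p$, and let $X,Y\subseteq\R^I$ be the left kernels of $A_I,B_I$. Generically, the vectors $S(x,y,\cdot)$, for $x\in X$ and $y\in Y$, span $\mathcal C$, and similarly in the other modes. Moreover, if $A'_I,B'_I,C'_I$ have the same column spaces as $A_I,B_I,C_I$ in some representation, then $A',B',C'$ have column spaces $\mathcal A,\mathcal B,\mathcal C$.
\end{lemma}
\begin{proof}
For $x\in X$ and $y\in Y$,
\begin{equation}
S(x,y,\cdot)=\sum_{k=1}^r(x^TQ_{12k}y)\,c_k.
\end{equation}
By lemma~\ref{lem:generic}(4), there are diagonal matrices $Q_{12k}$ whose bilinear forms on $X\times Y$ are linearly independent. The same then holds for generic $Q$, and the vectors span $\mathcal C$. The other representation has the same $X$ and $Y$, so $\mathcal C\subseteq\col(C')$. Equality follows by comparing dimensions.
\end{proof}

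\subsubsection{Step 3: cancel the noise}\label{sec:step3}
By lemma~\ref{lem:generic}(1), a non-zero vector in $\mathcal A$ has at most $r-1$ zero entries. For each $i\in\iv1r$, the vectors in $\mathcal A$ supported in $\iv i{n-r+i}$ therefore form a line. Let $u_i$ be a unit vector on this line. It has no zero entry in $\iv i{n-r+i}$. This is the minimal-span basis used in coding theory \cite{KS}.

Let $U$ have columns $u_1,\ldots,u_r$. Its first $r$ rows form an invertible lower triangular matrix, and its last $r$ rows form an invertible upper triangular matrix. The $i$th rows of the two inverses give vectors $x_{i0},x_{i1}$ with
\begin{equation}\label{eq:dual}
U^Tx_{i0}=U^Tx_{i1}=e_i,\qquad x_{i0}\in\R^{\iv1i},\qquad x_{i1}\in\R^{\iv{n-r+i}n}.
\end{equation}
Define $V=[v_1,\ldots,v_r]$ and $y_{j0},y_{j1}$ from $\mathcal B$ in the same way, and $W=[w_1,\ldots,w_r]$ and $z_{l0},z_{l1}$ from $\mathcal C$. Write $A=U\widetilde A$, $B=V\widetilde B$ and $C=W\widetilde C$. Then
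\begin{equation}\label{eq:core}
T=\sum_{i,j,l=1}^rG(i,j,l)\,u_i\otimes v_j\otimes w_l,\qquad G:=\sum_{k=1}^r\widetilde a_k\otimes\widetilde b_k\otimes\widetilde c_k.
\end{equation}

\begin{lemma}\label{lem:cancel}
If $i,j,l\in\iv1r$ differ pairwise by less than $m$, then
\begin{equation}\label{eq:cancel}
G(i,j,l)=\frac14\sum_{\alpha,\beta,\gamma\in\{0,1\}}\epsilon_{\alpha\beta\gamma}\,S(x_{i\alpha},y_{j\beta},z_{l\gamma}),
\end{equation}
where $\epsilon_{\alpha\beta\gamma}=-1$ if $\alpha=\beta=\gamma$, and $\epsilon_{\alpha\beta\gamma}=1$ otherwise. The same formula holds for the core of every representation with column spaces $\mathcal A,\mathcal B,\mathcal C$.
\end{lemma}
\begin{proof}
By \eqref{eq:dual}, $T$ takes the value $G(i,j,l)$ at all eight arguments, and the signs sum to $4$. Consider next the noise term $(x_{i\alpha}^TQ_{12k}y_{j\beta})\langle c_k,z_{l\gamma}\rangle$. If $\alpha\neq\beta$, the supports of $x_{i\alpha}$ and $y_{j\beta}$ are at distance at least $n-r-\abs{i-j}>b$, and the term vanishes. If $\alpha=\beta$, the two choices of $\gamma$ give the same value by \eqref{eq:dual}, and have opposite signs. The other two noise terms cancel by symmetry.
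\end{proof}

We have again arrived at a completion problem, but now the known entries are those \emph{close} to the diagonal. If $m\geq\max(r,2p)$, all entries are known. Steps 1--3 then compute $T$ by linear algebra, and show that every representation gives the same $T$. This proves theorem~\ref{thm:alg}(1). From now on we assume $4p\leq m<r$.

\subsubsection{Step 4: decompose a corner of the core}\label{sec:step4}
By lemmas~\ref{lem:corner}--\ref{lem:cancel}, the core of every representation agrees with $G$ on $\iv1{4p}^3$. Apply lemma~\ref{lem:generic}(3), with the $F_i$ consisting of the first $4p$ rows of the pseudoinverses $U^\dagger,V^\dagger,W^\dagger$. After reordering the terms of the other representation, and rescaling their factors without changing the terms, the first $4p$ rows of $\widetilde A',\widetilde B',\widetilde C'$ equal those of $\widetilde A,\widetilde B,\widetilde C$.

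To compute a decomposition, we use a larger corner. In the setting of theorem~\ref{thm:alg}(2), put $q=\lceil r^{0.96}\rceil\leq m$ and $I=\iv1q$. We may assume that $r$ is large, so that $q\geq 4p$. Since $A_I=U(I,I)\widetilde A_I$, and similarly in the other modes, the restriction of $T$ to $I^3$ is known. So is $A_IA_I^T$, which is a submatrix of the orthogonal projection onto $\mathcal A$. Draw a $q\times r$ matrix $\Gamma$ with independent $N(0,1/q)$ entries, and set
\begin{equation}
P_A=(\Gamma\Gamma^T)^{1/2}(A_IA_I^T)^{-1/2}.
\end{equation}
By right invariance, $(A_IA_I^T)^{-1/2}A_I$ is a uniformly distributed matrix with orthonormal rows. It is independent of $\Gamma$, so $P_AA_I$ has the law of $\Gamma$. Define $P_B$ in the same way from an independent draw, and let $P_C$ be $q^{-1/2}$ times the identity. Applying $P_A,P_B,P_C$ in the three modes gives a tensor of the following type.

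\begin{lemma}\label{lem:random}
Let $q=\lceil r^{0.96}\rceil$, and let $H\in\R^{q\times q\times q}$ be a sum of $r$ terms of rank one whose factors have independent $N(0,1/q)$ entries. There is a randomized algorithm that, with probability $1-o(1)$, finds the factor matrices to within $2^{-2^N}$ at cost $r^{O(1)}N$, for every $N\geq1$. They are found up to the order of the terms, and up to scalars of modulus $1+o(1)$ that leave each term unchanged.
\end{lemma}

For symmetric tensors, such results are known for larger ranks \cite{HSSS,MSS}. We need three independent factors and arbitrary accuracy, so appendix~\ref{app:random} gives a proof based on the contraction of \cite{HSSS}. Undoing the transformations above yields approximations of the first $q$ rows of $\widetilde A,\widetilde B,\widetilde C$.

\subsubsection{Step 5: recover the remaining rows}
Suppose that the first $l-1$ rows of $\widetilde A,\widetilde B,\widetilde C$ are known, where $4p<l\leq r$, and let $J=\iv{l-p}{l-1}$. Since $p<m$, lemma~\ref{lem:cancel} supplies the left hand side of
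\begin{equation}\label{eq:propagate}
G(i,j,l)=\sum_{k=1}^r\widetilde A(i,k)\widetilde B(j,k)\widetilde C(l,k),\qquad i,j\in J.
\end{equation}
This is a linear system for row $l$ of $\widetilde C$. Its matrix $\widetilde A_J\odot\widetilde B_J$ has rank $r$ by lemma~\ref{lem:generic}(2). Row $l$ of $\widetilde A$ and of $\widetilde B$ is found in the same way. By induction, every representation has core $G$, which proves theorem~\ref{thm:main}(1) under \eqref{eq:first}.

In the algorithm, the earlier rows are approximate, and we solve \eqref{eq:propagate} by least squares. Appendix~\ref{app:error} proves the following crude bound.

\begin{lemma}\label{lem:error}
There is an absolute constant $K$ such that, with probability $1-o(1)$, an error $\tau\leq n^{-Kr^2}$ in the output of lemma~\ref{lem:random} leads to an error of at most $n^{Kr^2}\tau$ in $T$.
\end{lemma}

It therefore suffices to take $N=O(\log n+\log\log(1/\varepsilon))$, which proves theorem~\ref{thm:alg}(2).

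\section{Examples}\label{sec:examples}
\subsection{Effect of degenerate noise}\label{sec:degenerate}
Step 2 needs the matrices $Q_{12k}$ to be linearly independent. For $n\leq 2b+1$, this is necessary for any method. Indeed, the index $h=b+1$ is then separated from no index. Suppose that $\sum_k\lambda_kQ_{12k}=0$ with $\lambda\neq0$, and set
\begin{equation}
c'_k=c_k+\lambda_ke_h,\qquad Q'_{23k}=Q_{23k}-\lambda_kb_ke_h^T.
\end{equation}
The new matrices are banded, $S$ is unchanged, and $T$ changes by $\sum_k\lambda_ka_k\otimes b_k\otimes e_h\neq0$. In particular, if $n\leq 2b+1$ and \eqref{eq:first} holds, then $S$ determines $T$ under generic noise of any strength, but not when the noise happens to be zero.

\subsection{Gaussian mixtures with banded covariances}
Consider a mixture $\sum_{k=1}^r\omega_kN(\mu_k,\Sigma_k)$ on $\R^n$, with unknown banded covariances $\Sigma_k$.

\begin{corollary}\label{cor:gmm}
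If $r+\max(r,2\lceil\sqrt{2r}\,\rceil)\leq n-b$, then for almost every such mixture, the weights and means can be computed in polynomial time from the first and third moments.
\end{corollary}
\begin{proof}
The third moment has the form \eqref{eq:S}--\eqref{eq:E}, with $a_k=b_k=c_k=\omega_k^{1/3}\mu_k$ and $Q_{ijk}=\omega_k^{2/3}\Sigma_k$. Run steps 1--3 with $p$ replaced by $p'=\lceil\sqrt{2r}\,\rceil$. For a generic $p'\times N$ matrix $F$ with $N\geq r$, the product $F\odot F$ has rank $\min(N,p'(p'+1)/2)\geq r$, since the matrices $ff^T$ span the symmetric matrices. This replaces parts (2) and (4) of lemma~\ref{lem:generic}. The examples of $Q$ used in lemmas~\ref{lem:corner} and~\ref{lem:extend} are symmetric, so both lemmas hold for almost all symmetric banded covariances.

We thus obtain $\sum_ka_k^{\otimes3}$. The $a_k$ are linearly independent, and Jennrich's algorithm \cite{Harshman} finds them. As in \cite{GNY}, the first moment $\sum_k\omega_k^{2/3}a_k$ then gives the weights, and hence the means.
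\end{proof}

For $b=0$, the range $r\lesssim n/2$ is that of \cite{GNY}. For $n\leq 2b+2$, there are no three mutually separated coordinates, so the three-view methods \cite{AMR,AHK} do not apply. The corollary still allows about $n/4$ components at $b=n/2$, and a number linear in $n$ for every fixed ratio $b/n<1$.

\section{Conclusion}
We have found, within $O(\sqrt r)$, the largest bandwidth at which a generic orthogonally decomposable tensor can be recovered under generic locally correlated noise. It exceeds the limit of completion by a factor that approaches three at low rank. For random factors and $b\geq 2n/5$, the corresponding rank threshold is attained to leading order in polynomial time. We do not have an efficient algorithm for the region $n-b<r<3(n-2b)$ with $b>n/3$. All results assume that $S$ is known exactly, and the number of samples needed when $S$ is an empirical average remains to be studied.

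\appendix

\section{Proof of theorem~\ref{thm:main}(1) under \eqref{eq:second}}\label{app:second}
Condition \eqref{eq:second} implies $n-2b\geq 12p$. If $2r<5p$, then \eqref{eq:first} follows, so we assume $2r\geq 5p$. Fix any representation $A',B',C',Q'$. We first use the uncorrupted entries, where $T'=S=T$, to match the factors on three intervals up to scalars. We then use the noise to remove the scalars.

\subsection*{Matching the factors on three intervals}
The intervals
\begin{equation}
J_1=\iv1{4p},\qquad J_2=\iv{b+4p+1}{b+8p},\qquad J_3=\iv{n-4p+1}n
\end{equation}
are pairwise separated. For every permutation $\sigma$ of $\{1,2,3\}$, lemma~\ref{lem:generic}(3) matches the terms of $T'$ with those of $T$ on $J_{\sigma(1)}\times J_{\sigma(2)}\times J_{\sigma(3)}$. Two permutations that differ by a transposition assign the same interval to one of the modes. The columns of the true factor matrix on that interval are pairwise non-parallel, by lemma~\ref{lem:generic}(1). Hence all six matchings coincide. After relabeling, there are non-zero scalars such that
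\begin{equation}\label{eq:scalars}
a'_k=\lambda_{kt}a_k,\qquad b'_k=\mu_{kt}b_k,\qquad c'_k=\nu_{kt}c_k
\end{equation}
on $J_t$, for $t=1,2,3$, and $\lambda_{k\sigma(1)}\mu_{k\sigma(2)}\nu_{k\sigma(3)}=1$ for every $\sigma$.

These relations propagate. Suppose that the first holds on a set $I$ with $t=\sigma(1)$, and the second on a set $J$ with $t=\sigma(2)$, where $\abs I=\abs J=p$. If $I,J,\{l\}$ are pairwise separated, then
\begin{equation}
\sum_{k=1}^ra_k(i)b_k(j)\big(c_k(l)-\nu_{k\sigma(3)}^{-1}c'_k(l)\big)=0,\qquad i\in I,\ j\in J.
\end{equation}
By lemma~\ref{lem:generic}(2), the third relation holds at $l$ with $t=\sigma(3)$. The same argument works in every mode. Now let
\begin{equation}
K_1=\iv1{n-2b-2p},\quad K_2=\iv{b+p+1}{n-b-p},\quad K_3=\iv{2b+2p+1}n.
\end{equation}
The first $p$ indices of $J_1$ and the last $p$ indices of $J_3$ give \eqref{eq:scalars} on $K_2$. The first $p$ indices of $J_1$ and of $K_2$ then give it on $K_3$, and the last $p$ indices of $K_2$ and of $J_3$ give it on $K_1$.

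The intervals $K_t$ have length $\ell=n-2b-2p$, and consecutive ones differ by a shift of $b+p$. If $\ell>b+p$, consecutive intervals overlap, and together they cover $\iv1n$. Since $A,B,C$ have no zero entries, the scalars do not depend on $t$, and $T'=T$.

\subsection*{Removing the scalars}
Assume now that $\ell\leq b+p$, so that the $K_t$ are disjoint. Put $h=\lceil(r+5p)/3\rceil$. Then $h\leq r$, and $h\leq\ell-p\leq b$ because $\ell\geq r/3+10p$. Let $L_t$ consist of the first $h$ indices of $K_t$, and let $L=L_1\cup L_2\cup L_3$.

For an array $\lambda=(\lambda_{kt})$ of non-zero scalars, multiply the part of column $k$ of $A_L$ that lies in $L_t$ by $\lambda_{kt}$. Let $X_\lambda\subseteq\R^L$ be the left kernel of the resulting matrix. Define $Y_\mu$ and $Z_\nu$ likewise, and write $X,Y,Z$ for the left kernels of $A_L,B_L,C_L$. All these spaces have dimension at least $3h-r\geq 5p$, with dimension exactly $3h-r$ for $X,Y,Z$. For the scalars in \eqref{eq:scalars}, the primed representation shows that
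\begin{equation}\label{eq:vanish}
S=0\quad\text{on}\quad X_\lambda\times Y_\mu\times Z_\nu.
\end{equation}
We claim that for generic $Q$, any arrays satisfying \eqref{eq:vanish} have $X_\lambda=X$, $Y_\mu=Y$ and $Z_\nu=Z$.

Fix $A,B,C$, and arrays with, say, $Z_\nu\neq Z$. Then $Z_\nu\not\subseteq Z$, so $\langle c_k,z\rangle\neq0$ for some $k$ and some $z\in Z_\nu$. The rows of each $A_{L_t}$ are linearly independent, so no non-zero vector in $X_\lambda$ is supported in a single $L_t$. Restriction of $X_\lambda$ to the union of any two of the three sets is therefore injective. It follows that the restriction of $X_\lambda$ to $L_t$ has dimension at least $5p/2$ for at least two values of $t$. The same is true for $Y_\mu$, so some $t$ works for both.

Every matrix supported in $L_t\times L_t$ is banded. As $Q_{12k}$ varies over these matrices, its bilinear form on $X_\lambda\times Y_\mu$ varies over a space of dimension at least $25p^2/4>6r$. By \eqref{eq:E}, the set of $Q$ satisfying \eqref{eq:vanish} is thus either empty or an affine subspace of codimension greater than $6r$. The kernels are unchanged when whole columns are rescaled, so we may normalize $\lambda_{k1}=\mu_{k1}=\nu_{k1}=1$, which leaves $6r$ parameters. The union of the affine subspaces over these parameters is a semialgebraic set of positive codimension. This proves the claim.

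Consequently, $A'_L,B'_L,C'_L$ have the same column spaces as $A_L,B_L,C_L$. For each $k$, the $r$ columns of $A_L$ and the restrictions of $a_k$ to $L_1$ and to $L_2$ are generically linearly independent. To see this, note that $r<3h\leq n$, so the matrices with orthonormal columns form a connected analytic manifold, and one example suffices. Take $a_k=(e_{i_1}+e_{i_2}+e_{i_3})/\sqrt3$ with $i_t\in L_t$, and let the other columns be further standard basis vectors in $\R^L$.

Since the restriction of $a'_k$ to $L$ lies in $\col(A_L)$, this independence forces $\lambda_{k1}=\lambda_{k2}=\lambda_{k3}$. The same applies to $\mu$ and $\nu$. By lemma~\ref{lem:extend} with $I=L$, the vector $a'_k-\lambda_{k1}a_k$ lies in $\mathcal A$. It vanishes on $L$, and is therefore zero. Likewise $b'_k=\mu_{k1}b_k$ and $c'_k=\nu_{k1}c_k$. Since $\lambda_{k1}\mu_{k1}\nu_{k1}=1$, we conclude that $T'=T$. \qed

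\section{Proof of theorem~\ref{thm:main}(2)}\label{app:converse}
Let $\mathcal N$ be the linear space of all tensors \eqref{eq:E}, as $Q$ varies. It is spanned by products of a banded matrix in two modes with a vector from $\mathcal A$, $\mathcal B$ or $\mathcal C$ in the corresponding remaining mode. It thus depends only on the column spaces. We will find non-zero $\lambda\in\R^r$ and $w\in\mathcal C$ such that
\begin{equation}\label{eq:hidden}
M\otimes w\in\mathcal N,\qquad M:=\sum_{k=1}^r\lambda_ka_kb_k^T.
\end{equation}
This suffices. For small $t\neq0$, replacing each $c_k$ by $c_k+t\lambda_kw$ preserves $\mathcal C$ and adds $tM\otimes w\neq0$ to $T$, while $E-tM\otimes w$ remains in $\mathcal N$. We use the bases $u_i,v_j,w_l$ of section~\ref{sec:step3}.

\medskip
\textbf{Case 1:} $n\leq 2b+2$ and $m<\sqrt r$. This includes \eqref{eq:converse} for such $n$. Fewer than $r$ pairs $(i,j)\in\iv1r^2$ have $i,j\leq m$. Choose $\lambda\neq0$ so that the coefficients of the corresponding $u_iv_j^T$ in $M$ vanish, and take $w=w_1$. By symmetry between the first two modes, it is enough to show that $u_i\otimes v_j\otimes w_1\in\mathcal N$ whenever $i>m$.

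For an entry $(i_1,i_2,i_3)$, let $\chi_t=1$ if $i_t\leq b+1$ and $\chi_t=0$ otherwise, and put $\bar\chi_t=1-\chi_t$. Expanding the products verifies that
\begin{equation}\label{eq:unity}
1=(\bar\chi_1\bar\chi_2-\chi_1\chi_2)+(\chi_2\chi_3-\bar\chi_2\bar\chi_3)+(\bar\chi_1\bar\chi_3+\chi_1\chi_3+2\chi_1\bar\chi_3).
\end{equation}
Multiply this identity by $u_i(i_1)v_j(i_2)w_1(i_3)$. Two indices with the same value of $\chi$ are not separated, since $n\leq 2b+2$. Every term except the last therefore gives an element of $\mathcal N$. So does the last, because wherever it is non-zero,
\begin{equation}
0<i_3-i_1\leq(n-r+1)-i\leq b.
\end{equation}

\textbf{Case 2:} $n\geq 2b+3$ and \eqref{eq:converse} holds. Write $s=b+1$ and $n=2s+d$, with $d\geq1$. Then $3d<r\leq n$, so $d<s$. Choose a non-zero $w\in\mathcal C$ that vanishes on the $3d$ indices in
\begin{equation}
\iv1d\cup D\cup\iv{2s+1}n,\qquad D:=\iv{s+1}{s+d}.
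\end{equation}
Then $w=w^{(1)}+w^{(2)}$, with supports in $\iv{d+1}s$ and $\iv{s+d+1}{2s}$, respectively. Let $I_1=\iv1{s+d}$ and $I_2=\iv{s+1}n$, so that $I_1\cap I_2=D$. No index in $I_t$ is separated from an index in the support of $w^{(t)}$.

Let $\mathcal M_t$ be the space of matrices $XB^T+AY^T$, where $X,Y\in\R^{n\times r}$ vanish outside the rows in $I_t$. By the preceding remark, $\mathcal M_t\otimes w^{(t)}\subseteq\mathcal N$, and so $(\mathcal M_1\cap\mathcal M_2)\otimes w\subseteq\mathcal N$. Take any $\lambda\neq0$. To prove \eqref{eq:hidden}, it now suffices to find a matrix in $\mathcal M_1\cap\mathcal M_2$ that agrees with $M$ at all separated pairs.

Split $M=M_++M_-$, where $M_+$ collects the terms $u_iv_j^T$ with $j\geq i$, and $M_-$ the others. Since $n-r\leq b$, the matrix $M_+$ vanishes below the band, and $M_-$ vanishes above it. Let $N=M_+-M_-$, let $P$ be the coordinate projection onto $\iv1s$, and let $P'$ be the complementary projection. The columns of $N$ lie in $\mathcal A$ and its rows lie in $\mathcal B$, so
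\begin{equation}
R:=PN-NP=NP'-P'N\in\mathcal M_1\cap\mathcal M_2.
\end{equation}
The matrix $R$ agrees with $M$ at every separated pair whose smaller index is at most $s$. In every other separated pair, the smaller index lies in $D$.

No two indices in $D$ are separated, and each is separated from exactly $d+1\leq r$ indices. Any $r$ rows of $B$ are linearly independent. For each $i\in D$, we can therefore choose row $i$ of $X$ so that $XB^T$ agrees with $M-R$ at the separated pairs in row $i$. Choose row $i$ of $Y$ in the same way, so that $AY^T$ agrees with $M-R$ at the separated pairs in column $i$. Set all other rows of $X$ and $Y$ to zero. Then $R+XB^T+AY^T$ is the required matrix. \qed

\section{Proof of lemma~\ref{lem:random}}\label{app:random}
In this appendix, $A,B,C\in\R^{q\times r}$ denote the Gaussian factors of $H$. Put $\kappa=r/q\leq r^{0.04}$ and $\delta=q^{-1/2}\leq r^{-0.48}$. The notation $\Ot$ hides powers of $\log r$.

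\subsection*{Properties of the factors}
With probability $1-o(1)$,
\begin{equation}\label{eq:good}
\|A\|_2\leq3\sqrt\kappa,\qquad \max_{k,l}\abs{(A^TA-I)(k,l)}=\Ot(\delta),\qquad\|(A\odot B)^T(A\odot B)-I\|_2=\Ot(\kappa\delta),
\end{equation}
and likewise for the other factors and pairs. The first two bounds are standard. For the third we use the Hanson--Wright inequality \cite{RV}: if $\xi$ is standard normal and $M$ has trace zero, then $\abs{\xi^TM\xi}=O(\sqrt t\,\|M\|+t\|M\|_2)$, except with probability $2e^{-t}$.

The diagonal entries in the third bound are controlled by the second. Condition on $A$, and let $\Omega$ be the off-diagonal part of $A^TA$. At a unit vector $x$, the quadratic form of the off-diagonal part of $(A\odot B)^T(A\odot B)$ equals $\operatorname{tr}(B\Omega_xB^T)$, where $\Omega_x=\diag(x)\,\Omega\diag(x)$. This matrix has trace zero and $\|\Omega_x\|=\Ot(\delta)$. Apply the inequality to $M=q^{-1}I_q\otimes\Omega_x$ with $t=3r$, which gives the bound $\Ot(\kappa\delta)$. A union bound over a $1/4$-net of size at most $9^r$ completes the proof of \eqref{eq:good}. We now fix factors that satisfy \eqref{eq:good}.

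\subsection*{Initialization}
For a standard normal $g\in\R^q$, form the $q^2\times q^2$ matrix
\begin{equation}
M_g\big((i,j),(i',j')\big)=\sum_{s,t=1}^qH(g,e_s,e_t)\,H(i,s,i')\,H(j',j,t).
\end{equation}
Expanding the last two factors gives
\begin{equation}
M_g=\sum_{k,l=1}^rH(g,b_k,c_l)\,(a_k\otimes b_l)(c_k\otimes a_l)^T.
\end{equation}
We have $H(\cdot,b_k,c_l)=A\xi$, where $\xi(j)=\langle b_j,b_k\rangle\langle c_j,c_l\rangle$. The vector $\xi$ is within $\Ot(\delta+\sqrt r\,\delta^2)=\Ot(\sqrt\kappa\,\delta)$ of $\mathbf 1_{k=l}\,e_k$. Hence
\begin{equation}\label{eq:contract}
\|H(\cdot,b_k,c_l)-\mathbf 1_{k=l}\,a_k\|=\Ot(\kappa\delta).
\end{equation}

Draw $r^3$ independent vectors $g$. With probability $1-o(1)$, all of them satisfy $\abs{\langle g,a_k\rangle}=\Ot(1)$ and $H(g,b_k,c_l)=\mathbf 1_{k=l}\langle g,a_k\rangle+\Ot(\kappa\delta)$ for all $k,l$. The contribution of the error terms to $M_g$ is $(A\otimes B)\Lambda(C\otimes A)^T$, where $\Lambda$ is diagonal with entries $\Ot(\kappa\delta)$. By \eqref{eq:good}, $A\odot B$ and $C\odot A$ are within $\Ot(\kappa\delta)$, in spectral norm, of matrices $O_1$ and $O_2$ with orthonormal columns. Therefore
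\begin{equation}
\|M_g-O_1\diag(A^Tg)O_2^T\|_2\leq\eta,\qquad\eta:=\kappa^3\delta(\log r)^{K_0},
\end{equation}
for a sufficiently large constant $K_0$.

Keep those $g$ for which the two largest singular values of $M_g$ differ by at least $1$. By the perturbation bounds of Weyl and Wedin, the leading singular vectors are then within $O(\eta)$ of $\pm a_k\otimes b_k$ and $\pm c_k\otimes a_k$, where $k$ maximizes $\abs{\langle g,a_k\rangle}$. Reshape these into $q\times q$ matrices and take leading singular vectors again. This gives unit vectors $\widehat a,\widehat b,\widehat c$ within $O(\eta)$ of $\pm a_k,\pm b_k,\pm c_k$. Choose the sign of $\widehat a$ so that $H(\widehat a,\widehat b,\widehat c)>0$. The three signs then have product one, by \eqref{eq:contract} and because $\abs{H(x,y,z)}\leq\|A\|_2\|B\odot C\|_2=O(\sqrt\kappa)$ for unit vectors.

Every $k$ is found in this way. Indeed, write $g=g_0a_k/\|a_k\|+g'$ with $g'\perp a_k$. The scalar $g_0$ lies between $2\sqrt{\log r}$ and $3\sqrt{\log r}$ with probability $r^{-2-o(1)}$. Independently, $\max_l\abs{\langle g',a_l\rangle}\leq1.5\sqrt{\log r}$ with probability $1-o(1)$. When both events occur, $g$ is kept and yields $k$. With probability $1-o(1)$, this happens for each $k$ in some trial. Two outputs belong to the same $k$ exactly when the inner product of their vectors $\widehat a$ exceeds $1/2$ in absolute value. We keep one output $(\widehat a_k,\widehat b_k,\widehat c_k)$ for each $k$, and call the resulting triple of matrices $\theta_0$.

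\subsection*{Refinement}
Let $\mathcal V$ be the space of triples $(X,Y,Z)$ of $q\times r$ matrices whose columns satisfy $y_k\perp\widehat b_k$ and $z_k\perp\widehat c_k$. Rescale the true factors, without changing the terms of $H$, so that $\langle b_k,\widehat b_k\rangle=\langle c_k,\widehat c_k\rangle=1$. The scalars have modulus $1+O(\eta)$, and the rescaled triple $\theta_*$ lies in $\theta_0+\mathcal V$. Let $\Psi(\theta)$ be the tensor with factors $\theta$, and let $\mathcal J(\theta)$ be the derivative of $\Psi$ restricted to $\mathcal V$. We run the Gauss--Newton iteration
\begin{equation}
\theta_{N+1}=\theta_N-\mathcal J(\theta_N)^\dagger\big(\Psi(\theta_N)-H\big).
\end{equation}

We first show that the smallest singular value of $\mathcal J(\theta_*)$ is $1-o(1)$. The image of $(X,Y,Z)$ is the sum of $\sum_kx_k\otimes b_k\otimes c_k$ and two analogous tensors. By \eqref{eq:good}, their norms are $1+o(1)$ times $\|X\|$, $\|Y\|$ and $\|Z\|$. The inner product of the first two is
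\begin{equation}
\sum_{k,l=1}^r\langle x_k,a_l\rangle\langle b_k,y_l\rangle\langle c_k,c_l\rangle.
\end{equation}
The terms with $k\neq l$ contribute at most $\Ot(\delta)\|X^TA\|\|B^TY\|=\Ot(\kappa\delta)\|X\|\|Y\|$. Those with $k=l$ contribute $O(\eta)\|X\|\|Y\|$, because $y_k\perp\widehat b_k$. The other two inner products are bounded in the same way, which proves the assertion.

For $\Delta\in\mathcal V$, let $\abs\Delta$ be the largest norm of a column. The identity $\|(F\odot F')x\|=\|F\diag(x)F'^T\|$ shows that $\|F\odot F'\|_2\leq\|F'\|_2\max_k\|f_k\|$. Hence, for $0\leq t\leq1$,
\begin{equation}
\|\mathcal J(\theta_*+t\Delta)-\mathcal J(\theta_*)\|_2=O(\rho(\Delta)),\qquad\rho(\Delta):=\abs\Delta\,(\sqrt\kappa+\|\Delta\|).
\end{equation}
Put $\Delta_N=\theta_N-\theta_*$. If $\rho(\Delta_N)$ is below a small absolute constant, then $\mathcal J(\theta_N)$ has smallest singular value at least $1/2$, and
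\begin{equation}
\|\Delta_{N+1}\|\leq2\big\|\mathcal J(\theta_N)\Delta_N-\Psi(\theta_N)+\Psi(\theta_*)\big\|=O\big(\rho(\Delta_N)\|\Delta_N\|\big).
\end{equation}
Initially, $\abs{\Delta_0}=O(\eta)$ and $\|\Delta_0\|=O(\sqrt r\,\eta)=\Ot(\kappa^{3.5})$. Thus $\rho(\Delta_0)=\Ot(\kappa^{6.5}\delta)=o(1)$, and
\begin{equation}
\sqrt\kappa\,\|\Delta_1\|=\Ot(\kappa^{10.5}\delta)=\Ot(r^{-0.06}).
\end{equation}
From then on, $\sqrt\kappa\,\|\Delta_{N+1}\|=O(\kappa\|\Delta_N\|^2)$ by induction. For large $r$, this gives $\|\Delta_N\|\leq2^{-2^N}$ for every $N\geq1$. \qed

\section{Proof of lemma~\ref{lem:error}}\label{app:error}
Call a matrix \emph{tame} if it has full rank and its singular values lie between $n^{-O(r)}$ and $n^{O(r)}$. We show that, with probability $1-o(1)$, all matrices inverted in steps 4 and 5 are tame. We use the standard fact that a standard Gaussian matrix with dimensions at most $n$ has all singular values between $n^{-O(1)}$ and $n^{O(1)}$, except with probability $O(n^{-3})$.

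By rotation invariance, $u_i$ is, up to sign, a uniformly distributed unit vector in $\R^{\iv i{n-r+i}}$. Hence $\abs{u_i(i)}\geq n^{-3}$ for all $i$, with probability $1-o(1)$. The leading square submatrices of $U$ are triangular, with entries of modulus at most one and determinants of modulus at least $n^{-3r}$. They are therefore tame, and so is $U$. The same holds for $V$ and $W$. It follows that $\widetilde A,\widetilde B,\widetilde C$ are tame, as is every matrix formed from a subset of the rows of one of them. So are $A_I,B_I$ and $P_A,P_B,P_C$ in step 4.

Consider next the matrix $\widetilde A_J\odot\widetilde B_J$ of \eqref{eq:propagate}. The row spaces of $\widetilde A_J$ and $\widetilde B_J$ are independent and uniformly distributed. We can thus write $\widetilde A_J=PF$ and $\widetilde B_J=P'F'$, where $F,F'$ are independent $p\times r$ standard Gaussian matrices. The matrices $P,P'$ are tame whenever $\widetilde A_J,\widetilde B_J,F,F'$ are, and
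\begin{equation}
\widetilde A_J\odot\widetilde B_J=(P\otimes P')(F\odot F').
\end{equation}
Since $r\leq p^2$, the distance from a column $f_k\otimes f'_k$ to the span of the others is at least $\abs{f_k^TMf'_k}$, for a matrix $M$ of norm one that is independent of $f_k,f'_k$. As $\|M\|_2\geq p^{-1/2}$, we have $\|Mf'_k\|\geq n^{-5}$, and then $\abs{f_k^TMf'_k}\geq n^{-10}$, except with probability $O(n^{-4})$. The smallest singular value of $F\odot F'$ is therefore at least $n^{-11}$, except with probability $O(n^{-3})$. A union bound covers all of the at most $3r$ systems in step 5.

Each of these systems is consistent, has a tame matrix, and has a solution of norm $n^{O(r)}$. These properties survive the reordering and rescaling in lemma~\ref{lem:random}. An error $\tau'\leq n^{-O(r)}$ in the earlier rows therefore changes the least squares solution by at most $n^{O(r)}\tau'$. Undoing the transformations in step 4, and forming $T$ from \eqref{eq:core}, each cost one more factor $n^{O(r)}$. The total amplification is $n^{O(r^2)}$. \qed

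\end{document}
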